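\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assu}[thm]{Assumption}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}{\mathbf{1}}

\title{Optimal confidence bounds for MCMC beyond finite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A geometric drift condition with drift function $V$ gives convergence of expectations for all $|f|\le V$, but the usual error bounds for Markov chain Monte Carlo need $f^2\le V$. We determine the accuracy attainable on the whole class $|f|\le V$ by algorithms that simulate $n$ transitions of the kernel $P$. For every chain satisfying the drift condition it equals, up to constant factors and a term of order $n^{-1/2}$,
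\[
\int \omega_n\big(P(x,\cdot)\big)\,\pi(dx),
\]
where $\omega_n(\mu)$ is an explicit measure of the error of $n$ independent draws from $\mu$. Estimators based on independent trajectories cannot improve on $\omega_n(\pi)$, which may be larger by a power of $n$. In particular, the criterion for the rate $n^{-1/2}$ is $\pi\sqrt{PV^2}<\infty$, and not $\pi V^2<\infty$. The optimum is attained by splitting excursions from the small set, without identifying regeneration times. We obtain explicit fixed-width bounds with the optimal dependence on the confidence level, and matching bounds for diffusive chains under subgeometric drift. For random walk Metropolis with a Cauchy target, the error for bounded $f$ falls from $n^{-1/3}$ to $n^{-1/2}\log n$.
\end{abstract}

\noindent\emph{AMS subject classifications:} 60J22, 65C05; 62M05.\\
\emph{Keywords:} MCMC estimation, confidence intervals, drift condition, infinite variance, splitting, simulation cost.

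\section{Introduction}

Many problems in Bayesian statistics and in steady-state simulation ask for an integral $I=\int_\X f(x)\pi(dx)$, where $\pi$ is the stationary distribution of a Markov kernel $P$ that can be simulated. A rigorous answer consists of an estimator $\hat I$ and a simulation budget for which
\begin{equation}\label{eq:goal}
\Prob(|\hat I-I|\le\varepsilon)\ge1-\alpha .
\end{equation}
On a noncompact space the available information about $P$ is usually a drift condition towards a small set, with a drift function $V$.

{\L}atuszy\'nski and Niemiro \cite{LN} turned a geometric drift condition into an explicit budget for \eqref{eq:goal}, both for the average along one run and for the median of several averages. Sharper constants and an extension to polynomial drift are in \cite{LMN}. The geometric results require $f^2/V$ to be bounded. The same drift condition, with aperiodicity, gives geometric convergence of $P^nf$ to $I$ whenever $f/V$ is bounded \cite{MT}. So there is a large class of functions for which the bias is under control and the estimation error is not. The gap is wider under subgeometric drift, where the central limit theorem can fail for bounded functions \cite{JR07,BMR}.

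For $f\in L^p(\pi)$ with $1<p<2$ and a chain with a spectral gap, Rudolf and Schweizer \cite{RS} and Hofstadler \cite{Hof} established that the ergodic average has error $O(n^{1/p-1})$. This rate cannot be improved in general, since it is already optimal for independent sampling. It is natural to conclude that an infinite variance under $\pi$ rules out a cost of order $\varepsilon^{-2}$. Indeed, a factor of the order of this variance is regarded as unavoidable in \cite[Remark 4.2]{LN}.

We show that this conclusion is wrong for a given chain, and we find the best possible error. For a probability measure $\mu$ put
\begin{equation}\label{eq:omega}
\omega_n(\mu)=\sup\big\{\mu(\xi V):\ 0\le\xi\le1,\ \mu\xi^2\le1/n\big\}.
\end{equation}
Roughly, this is the part of $\mu V$ that $n$ independent draws from $\mu$ cannot resolve. Under geometric drift, and with no further condition on the chain, the optimal error on $\{|f|\le V\}$ is of order
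\begin{align}
\omega_n(\pi)&=\omega_n\Big(\int P(x,\cdot)\,\pi(dx)\Big)&&\text{for estimators based on independent runs,}\label{eq:runs}\\
e_n&:=\int\omega_n\big(P(x,\cdot)\big)\,\pi(dx)&&\text{for arbitrary algorithms that simulate }P.\label{eq:en}
\end{align}
The lower bounds hold locally at every kernel, up to a term of order $n^{-1/2}$ which matters only for degenerate chains. They allow the algorithm to simulate from any states it chooses. Thus the difficulty of the problem is set by the tails of a single transition. Tails that build up over many transitions can be explored at little cost. The rate $n^{-1/2}$ corresponds to $\pi(PV^2)<\infty$ in \eqref{eq:runs} and to $\pi\sqrt{PV^2}<\infty$ in \eqref{eq:en}.

Under the subgeometric drift $PV\le V-\varphi(V)$, for chains in which $V$ moves diffusively, we show that the optimal error on $\{|f|\le\varphi(V)\}$ is of order
\begin{equation}\label{eq:sub}
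\int\min\Big\{\sqrt{V\varphi(V)/n},\ \varphi(V)\Big\}\,d\pi .
\end{equation}
For such chains, a polynomial drift condition that proves a bias of order $n^{-a}$ also gives an estimation error of order $n^{-\min(a,1/2)}$.

The algorithm is assembled from classical parts. Splitting and Russian roulette go back to \cite{KH}. Dean and Dupuis \cite{DD09,DD11} designed splitting schemes from subsolutions, which play a role like that of drift functions, and proved logarithmic efficiency for rare-event probabilities. Splitting within cycles between visits to a set was used for steady-state probabilities in \cite{BCM}. The closest result to ours is due to Webber, Aristoff and Simpson \cite{WAS}. They assume that $f^2/V$ is bounded and show that the best asymptotic variance among weighted ensemble schemes is $(\pi s_f)^2$, against $\pi s_f^2$ for one run. Here $s_f$ is the one-step standard deviation of the solution of the Poisson equation. Their formula is the forerunner of our root-$n$ criterion, and they also observed that splitting can outperform independent sampling. In their setting both methods converge at the same rate. Our results concern the rate itself, hold at finite $n$, and compare with all algorithms. A different remedy for heavy tails is to change the kernel using the density of $\pi$, as in \cite{Zhou}. We keep the kernel for which the drift condition was proved.

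Section \ref{sec:drift} contains the assumptions and preliminary lemmas. The algorithm and its error bounds are in Section \ref{sec:error}, and the resulting budgets for \eqref{eq:goal} are in Section \ref{sec:conf}. Section \ref{sec:lower} proves optimality. In Section \ref{sec:ex} we compute the rates for contracting normals and for a heavy-tailed Metropolis chain.

\subsection{Notation and Basic Definitions}

The state space $\X$ is standard Borel and all functions are measurable. We write $P_x=P(x,\cdot)$, $\mu g=\int g\,d\mu$, $\mu(g;E)=\int_Eg\,d\mu$ and $Pg(x)=P_xg$. Powers bind first, so $PV^2$ means $P(V^2)$. The chain with kernel $P$ is $(X_i)_{i\ge0}$, and $\E_x$ refers to the start $X_0=x$. For $F>0$ let $|g|_F=\sup|g|/F$. The centred target function is $f_c=f-\pi f$. Cost is measured by the number of simulated transitions.

\section{Drift Conditions and Preliminary Lemmas}\label{sec:drift}

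The following assumption is in force throughout. Aperiodicity is not needed.

\begin{assu}\label{ass:drift}~
\begin{itemize}
\item[(A.1)] Small set. For a set $C$, a constant $\beta>0$ and a probability measure $\nu$, we have $P_x\ge\beta\nu$ whenever $x\in C$.
\item[(A.2)] Drift. For a function $V:\X\to[1,\infty)$ and a constant $K<\infty$,
\[
PV\le V-\varphi(V)\ \text{ outside }C,\qquad PV\le K\ \text{ on }C,
\]
where $0<\varphi(v)\le v$, and both $\varphi(v)$ and $v/\varphi(v)$ are nondecreasing on $[1,\infty)$.
\end{itemize}
\end{assu}

The drift is \emph{geometric} if $\varphi(v)=(1-\lambda)v$ with $0\le\lambda<1$. This is the condition of \cite{LN}. Other choices of $\varphi$ give subgeometric conditions \cite{JR02,DFMS}. Put
\[
F=\varphi(V),\qquad T=V/F,\qquad\kappa=\varphi(1),\qquad L=K/\kappa .
\]
Then $F\ge\kappa$, $T\ge1$, $1\le K\le L$, and $PV\le KV$ everywhere. The function $T$ is the time scale on which the drift changes $V$ by a constant factor.

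Let $\tau=\min\{i\ge1:X_i\in C\}$. The process $V(X_j)+\sum_{i=1}^{j-1}F(X_i)$, $j\ge1$, stopped at $\tau$, is a nonnegative supermartingale. Hence $\tau$ is finite, and every stopping time $\ell$ with $1\le\ell\le\tau$ satisfies
\begin{equation}\label{eq:super}
\E_x\Big[V(X_\ell)+\sum_{i=1}^{\ell-1}F(X_i)\Big]\le PV(x).
\end{equation}
In particular $\E_z\sum_{i=1}^\tau F(X_i)\le K$ and $\E_z\tau\le L$ for $z\in C$. The chain is therefore positive Harris recurrent. Its successive visits to $C$ form a chain with a kernel $P_C$ and stationary law $\pi_C=\pi(\cdot\mid C)$. Kac's formula \cite[Chapter 10]{MT} states that, for $g\ge0$,
\begin{equation}\label{eq:kac}
\frac{\pi g}{\pi(C)}=\E_{\pi_C}\sum_{i=1}^{\tau}g(X_i)=\E_{\pi_C}\sum_{i=0}^{\tau-1}g(X_i).
\end{equation}
Together with $\pi=\pi P\ge\beta\pi(C)\nu$, this yields
\begin{equation}\label{eq:basic}
\pi(C)\ge1/L,\qquad\pi F\le K,\qquad\nu\le(L/\beta)\pi,\qquad|f_c|_F\le(1+L)|f|_F .
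\end{equation}
Under geometric drift, $\pi V\le L$.

\begin{lemma}\label{lem:poisson}
For $z\in C$, the total variation distance between $P_C^t(z,\cdot)$ and $\pi_C$ is at most $(1-\beta)^t$. If $|g|\le F$, $\pi g=0$ and $G(z)=\E_z\sum_{i=1}^\tau g(X_i)$, then there is a function $u$ on $C$ with
\[
u-P_Cu=G,\qquad|u|\le K/\beta,\qquad\pi_C\big(u^2-(P_Cu)^2\big)\le2K^2/\beta .
\]
\end{lemma}

\begin{proof}
By (A.1), $P_C(z,\cdot)$ dominates $\beta$ times the law of the first point in $C$ of a chain started from $\nu$. So $P_C$ contracts total variation and oscillation by the factor $1-\beta$. Since $|G|\le K$ and $\pi_CG=0$, the series $\sum_{i\ge0}P_C^iG$ converges uniformly and has oscillation at most $2K/\beta$. Subtracting a constant gives $u$. Finally, $u^2-(P_Cu)^2=G(u+P_Cu)$.
\end{proof}

The next lemma identifies \eqref{eq:omega} with a truncation functional, familiar from interpolation between $L^1$ and $L^2$. From now on $n\ge2$.

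\begin{lemma}\label{lem:omega}
Let $\mu V<\infty$. There is a unique $b=b_n(\mu)>0$ with $\mu(V\wedge b)^2=b^2/n$, and $b\ge\sqrt n$. The supremum in \eqref{eq:omega} is attained at $\xi=\min(1,V/b)$, and
\begin{equation}\label{eq:dual}
\omega_n(\mu)=\frac bn+\mu(V-b)_+=\min_{a>0}\Big\{\sqrt{\mu(V\wedge a)^2/n}+\mu(V-a)_+\Big\}.
\end{equation}
Moreover:
\begin{itemize}
\item[(i)] $\mu(V^2;V\le b)\le n\,\omega_n(\mu)^2$ and $\mu(V;V>b)\le\omega_n(\mu)$;
\item[(ii)] $n^{-1/2}\mu V\le\omega_n(\mu)\le n^{1/p-1}(\mu V^p)^{1/p}$ for $1\le p\le2$;
\item[(iii)] $\omega_n(\mu)\downarrow0$ and $\sqrt n\,\omega_n(\mu)\uparrow\sqrt{\mu V^2}$ as $n\to\infty$;
\item[(iv)] $e_n\le\omega_n(\pi)$ if $\pi V<\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
The function $b\mapsto\mu\min(1,V/b)^2$ is continuous, equals $1$ at $b=1$, tends to $0$, and is strictly decreasing once it is below $1$. This gives $b$, and $V\ge1$ gives $b\ge\sqrt n$. For admissible $\xi$, write $V=V\wedge a+(V-a)_+$ and apply the Cauchy--Schwarz inequality. This bounds $\mu(\xi V)$ by the expression in braces. Equality holds for $a=b$ and $\xi=(V\wedge b)/b$, which proves \eqref{eq:dual} and (i).

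For (ii), take $\xi\equiv n^{-1/2}$ in the lower bound. In the upper bound use H\"older's inequality and $\xi^{p/(p-1)}\le\xi^2$. For (iii), use \eqref{eq:dual} and the identity $\sqrt n\,\omega_n(\mu)=\sup\{\mu(\zeta V):0\le\zeta\le\sqrt n,\ \mu\zeta^2\le1\}$. For (iv), let $\xi(x,\cdot)$ be optimal for $P_x$. For the stationary chain, $\E[\xi(X_0,X_1)\mid X_1=y]$ is admissible for $\pi$ and has value $e_n$.
\end{proof}

\section{Error Bounds}\label{sec:error}

The algorithm uses two functions, $W:\X\to\{1,2,\dots\}$ and $r:\X\to(0,1]$, with $r=1$ on $C$.

A \emph{particle} born at $x$ has weight $1/W(x)$ and moves according to $P$. On each arrival at a state $y$ it stops with probability $r(y)$. Every state it enters, including the last, is recorded with its weight. If it stops in $C$, it has no offspring. If it stops at $y\notin C$, it has $\lfloor W(y)/W(x)+U\rfloor$ offspring born at $y$, where $U$ is uniform on $(0,1)$. Each of these steps uses fresh randomness.

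A \emph{tree} with root $z\in C$ consists of $W(z)$ particles born at $z$ and all their descendants. We write $S(g)$ for the weighted sum of $g$ over its records. The first steps alone have total weight one, so $S(1)\ge1$.

\begin{alg}[SE: split excursions]\label{alg}~
\begin{enumerate}
\item Start a chain, called the trunk, at any point of $C$. Run it until it has returned to $C$ $\lceil3/\beta\rceil$ times, and call its position $Z_0$.
\item For $j=1,2,\dots$, continue the trunk to its next visit $Z_j$ to $C$, and grow a tree with root $Z_j$ and sums $S_j$. Stop when $n$ transitions have been used in total, and discard any unfinished tree.
\item If $k\ge1$ trees were completed, return
\[
\hat I_n=\frac{S_1(f)+\dots+S_k(f)}{S_1(1)+\dots+S_k(1)} .
\]
Otherwise return $0$.
\end{enumerate}
\end{alg}

Our main result is the following.

\begin{thm}[Geometric drift]\label{thm:geo}
Assume geometric drift. Let $\omega$ be any finite function with $\omega(x)\ge\omega_n(P_x)$. Run Algorithm \ref{alg} with $r\equiv1$ and $W=\lceil\sqrt n\,\omega\rceil$. If $\sqrt n\ge320L\,\pi\omega/\beta$, then for every $f$ with $|f|_V<\infty$,
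\begin{equation}\label{eq:geo}
\Prob\big(|\hat I_n-I|\le c_1|f_c|_V\,\pi\omega\big)\ge\frac34,\qquad c_1=\frac{330\,K^{3/2}}{(1-\lambda)^2\beta^{1/2}} .
\end{equation}
The choice $\omega(x)=\omega_n(P_x)$ gives $\pi\omega=e_n$, and then $n\ge(320L^2/\beta)^2$ suffices.
\end{thm}

Lemma \ref{lem:omega}(ii) with $p=2$ gives the most useful special case.

\begin{cor}\label{cor:rootn}
Assume geometric drift and $M:=\pi\sqrt{PV^2}<\infty$. With $r\equiv1$, $W=\lceil\sqrt{PV^2}\,\rceil$ and $n\ge320LM/\beta$, the error is at most $c_1M|f_c|_V/\sqrt n$ with probability at least $3/4$.
\end{cor}

\begin{remark}
The corollary applies whenever $PV^2/V^2$ is bounded, for instance when $\log V$ has bounded increments. Then $V^2$ need not satisfy a drift condition, and $f$ may have infinite variance.
\end{remark}

\begin{remark}
The algorithm does not use $\pi$ or $\nu$, and the trees do not depend on $f$. Besides $C$ and $\beta$, it needs a bound on a one-step integral of a function of $V$. This is the kind of information used to verify (A.2). Splitting schemes that do not conserve the total weight degenerate in the long run \cite{WAS}. That does not happen here, because each tree starts afresh with weight one.
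\end{remark}

Under subgeometric drift, resetting the weights at every step would add too much noise. We reset them about once every $T$ steps. Let $v(x)=PV^2(x)-(PV(x))^2$.

\begin{assu}\label{ass:diff}
For some $\Lambda\ge1$ we have $v\le\Lambda VF$ on $\X$ and $T\le\Lambda$ on $C$.
\end{assu}

Since $VF=V^2/T$, the first condition says that the fluctuations of $V$ over $T$ steps are at most of order $V$.

\begin{thm}[Subgeometric drift]\label{thm:sub}
Let Assumption \ref{ass:diff} hold, and put
\begin{equation}\label{eq:omegasub}
\omega=F\min\big(1,\sqrt{T/n}\big).
\end{equation}
Run Algorithm \ref{alg} with $r=\min(1,2\Lambda/T)$ and $W=\lceil\sqrt n\,\omega\rceil$. If $\sqrt n\ge1920\Lambda KL^2/\beta$, then for every $f$ with $|f|_F<\infty$,
\[
\Prob\big(|\hat I_n-I|\le c_2|f_c|_F\,\pi\omega\big)\ge\frac34,\qquad c_2=1200\,\Lambda^{3/2}L^{5/2}\beta^{-1/2}.
\]
\end{thm}

Here $\pi\omega$ is the quantity \eqref{eq:sub}. Both theorems follow from a bound for general $W$ and $r$. Let $\ell$ be the lifetime of a particle born at $x$, let $X_1,\dots,X_\ell$ be its path, and put
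\[
\Xi=V(X_\ell)+\sum_{i=1}^{\ell-1}F(X_i).
\]
By \eqref{eq:super}, $\E_x\Xi\le PV(x)$. Fix a threshold function $b:\X\to[0,\infty]$, used only in the analysis, and set
\[
s^2(x)=\E_x[\Xi^2;\Xi\le b(x)],\qquad d(x)=\E_x[\Xi;\Xi>b(x)].
\]
Let $A\ge1$, $B$ and $D$ be finite numbers with
\begin{equation}\label{eq:ABD}
\int r(x)W(x)\,\E_x\ell\ \pi(dx)\le A,\qquad\pi(rs^2/W)\le B,\qquad\pi(rd)\le D .
\end{equation}

\begin{lemma}\label{lem:tree}
Let $|g|\le F$. A tree with root $z$ satisfies $\E S(g)=\E_z\sum_{i=1}^\tau g(X_i)$. If the root $Z$ has law $\pi_C$, the expected cost of the tree is at most $LA$, and $S(g)=S'+S''$ with
\[
\E\Var(S'\mid Z)\le LB,\qquad\E|S''|\le LD .
\]
\end{lemma}

\begin{proof}
Let $Jh(x)=\E_x[h(X_\ell);X_\ell\notin C]$. Joining successive lifetimes end to end produces an excursion of the chain in which time $i$ is marked with probability $r(X_i)$. Thus, for $h\ge0$ and $z\in C$,
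\begin{equation}\label{eq:marks}
\sum_{k\ge0}J^kh(z)=\E_z\sum_{i=0}^{\tau-1}r(X_i)h(X_i),\qquad\text{and so}\qquad\pi_C\Big(\sum_{k\ge0}J^kh\Big)\le L\,\pi(rh),
\end{equation}
by \eqref{eq:kac} and \eqref{eq:basic}.

Given the path of a particle that stops at $y\notin C$, its number $N$ of offspring has mean $a=W(y)/W(x)$. Their expected total weight is therefore its own weight. By induction, the weighted sum of $h$ over the birthplaces of generation $k$ has mean $J^kh(z)$. The choice $h(x)=\E_x\sum_{i=1}^\ell g(X_i)$, for the positive and negative parts of $g$, gives the mean of $S(g)$. The choice $h(x)=W(x)\E_x\ell$ gives the cost bound.

Call a particle born at $x$ \emph{tame} if $\Xi\le b(x)$. Let $S'$ be the contribution of the tame particles all of whose ancestors are tame, and let $S''=S(g)-S'$. For one particle born at $x$, let $Y$ be the weighted sum of $F$ over the records of the particle and its descendants, multiplied by $W(x)$. Let $Y'$ be the part of $Y$ contributed by those whose line of descent from this particle, both ends included, is tame.

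The first-moment computation above gives $\E_xY=\E_x\sum_{i=1}^\tau F(X_i)\le PV(x)$. Now $F+PV\le V$ outside $C$ and $F\le V$ on $C$. Therefore
\begin{equation}\label{eq:cond}
\E_x[Y\mid\ell,X_1,\dots,X_\ell]\le\Xi .
\end{equation}
Every record counted in $S''$ belongs to a particle that is not tame, or to one of its descendants. Summing \eqref{eq:cond} over such particles gives $\E[|S''|\mid Z=z]\le\sum_kJ^kd(z)$. By \eqref{eq:marks}, $\E|S''|\le LD$.

It remains to bound $q(x)=\E_x(Y')^2$. Condition on the path of a tame particle that stops at $y\notin C$, and write $R=\sum_{i=1}^\ell F(X_i)$. Then $Y'=R+a^{-1}\sum_{j=1}^NY_j'$, where the $Y_j'$ are independent copies started at $y$. Random rounding has $\Var N\le a$, so $\E N(N-1)\le a^2$. The conditional second moment of $Y'$ is thus at most
\[
(R+\E_yY')^2+q(y)/a\le\Xi^2+q(y)W(x)/W(y).
\]
If $y\in C$, it is at most $\Xi^2$. Hence
\[
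q/W\le s^2/W+J(q/W).
\]
Apply this argument to trees cut after finitely many generations, iterate, and pass to the limit by monotone convergence. This gives $q/W\le\sum_kJ^k(s^2/W)$. Given $Z=z$, the variable $S'$ is the average of $W(z)$ independent variables, each bounded in absolute value by a copy of $Y'$. So $\Var(S'\mid Z=z)\le q(z)/W(z)$, and \eqref{eq:marks} completes the proof.
\end{proof}

\begin{prop}\label{prop:master}
If \eqref{eq:ABD} holds and $n\ge160LA/\beta$, then with probability at least $3/4$,
\[
|\hat I_n-I|\le L|f_c|_F\Big(100\sqrt{A(B+2K/\beta)/n}+40D\Big).
\]
\end{prop}

\begin{proof}
Assume $|f_c|_F=1$ and put $g=f_c$. Step 1 of the algorithm has expected cost at most $4L/\beta$, so it uses more than $n/2$ transitions with probability at most $1/20$. By Lemma \ref{lem:poisson}, the law of $Z_0$ is within $e^{-3}<1/20$ of $\pi_C$. Imagine that step 2 continues forever. We exclude three further events, which concern step 2 only. Each has probability at most $1/20$ when $Z_0\sim\pi_C$, so the total excluded probability is at most $1/4$.

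Let $k_0=\lfloor n/(80LA)\rfloor$. Then $k_0\ge n/(160LA)\ge1/\beta$. The first $k_0$ rounds of step 2 have expected cost at most $k_0L(1+A)\le n/40$. Exclude the event that they cost more than $n/2$. The algorithm then completes $k\ge k_0$ trees, and since $S_j(1)\ge1$,
\[
|\hat I_n-I|\le\frac1k\Big|\sum_{j=1}^kS_j(g)\Big| .
\]
With $u$ from Lemma \ref{lem:poisson}, Lemma \ref{lem:tree} gives
\begin{equation}\label{eq:decomp}
\sum_{j=1}^kS_j(g)=\sum_{j=1}^k\Delta_j+\sum_{j=1}^k\big(S_j''-\E[S_j''\mid Z_j]\big)+P_Cu(Z_0)-P_Cu(Z_k),
\end{equation}
where
\[
\Delta_j=u(Z_j)-P_Cu(Z_{j-1})+S_j'-\E[S_j'\mid Z_j].
\]
The $\Delta_j$ are martingale differences with $\E\Delta_j^2\le2K^2/\beta+LB\le\sigma^2:=L(B+2K/\beta)$. The H\'ajek--R\'enyi inequality for martingales \cite{Chow} gives
\[
\Prob\Big(\sup_{k\ge k_0}\frac1k\Big|\sum_{j\le k}\Delta_j\Big|>a\Big)\le\frac{\sigma^2}{a^2}\Big(\frac1{k_0}+\sum_{k>k_0}\frac1{k^2}\Big)\le\frac{2\sigma^2}{a^2k_0}.
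\]
Exclude this event for $a=\sqrt{40\sigma^2/k_0}$.

The sequence $|S_j''|+\E[|S_j''|\mid Z_j]$ is stationary with mean at most $2LD$. By the maximal ergodic inequality, the supremum of its averages exceeds $40LD$ with probability at most $1/20$. Exclude this event too.

The last two terms of \eqref{eq:decomp}, divided by $k$, contribute at most $2K/(\beta k_0)\le\sqrt{2\sigma^2/k_0}$. The claim follows from $(\sqrt{40}+\sqrt2)\sqrt{160}<100$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:geo}]
Here $\ell=1$ and $\Xi=V(X_1)$. Take $b(x)=b_n(P_x)$. Lemma \ref{lem:omega} gives $s^2\le W^2$, $d\le\omega$ and $\sqrt n\,\omega\ge1$. Thus \eqref{eq:ABD} holds with $A=B=2\sqrt n\,\pi\omega\ge2$ and $D=\pi\omega$. Since $B+2K/\beta\le2KA/\beta$, Proposition \ref{prop:master} bounds the error by
\[
L|f_c|_F\big(200\sqrt{2K/\beta}+40\big)\pi\omega .
\]
Substitute $L=K/(1-\lambda)$ and $|f_c|_F=|f_c|_V/(1-\lambda)$. For the last statement use $e_n\le\pi V\le L$.
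\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sub}]
Note that $r=1$ on $C$. We first bound the lifetime. Since $F$ is nondecreasing and $r$ is nonincreasing in $V$, every $y$ satisfies $1\le F(y)/F(x)+r(y)/r(x)$. Also $\E_x\sum_{i=1}^\ell r(X_i)=\sum_i\Prob_x(\ell=i)=1$. With \eqref{eq:super} this gives
\[
\E_x\ell\le1+PV(x)/F(x)+1/r(x)\le3KT(x).
\]

Next we bound $\E_x\Xi^2$. For $k\ge1$ consider the martingale
\[
M_k=PV(x)+\sum_{i=1}^{\ell\wedge k}\big(V(X_i)-PV(X_{i-1})\big)=V(X_{\ell\wedge k})+\sum_{i=1}^{(\ell\wedge k)-1}(V-PV)(X_i).
\]
It is square integrable because $PV^2\le(K^2+\Lambda)V^2$. On $\{\ell\le k\}$ we have $M_k\ge\Xi\ge V(X_\ell)$. On $\{\ell>i\}$, $i\ge1$, we have $r(X_i)<1$, and wherever $r<1$ Assumption \ref{ass:diff} gives $v\le rV^2/2$. Therefore
\begin{align*}
\E_xM_k^2&=PV^2(x)+\sum_{i=1}^{k-1}\E_x[v(X_i);\ell>i]\\
&\le PV^2(x)+\frac12\sum_{i=1}^{k-1}\E_x[r(X_i)V(X_i)^2;\ell\ge i]\\
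&=PV^2(x)+\frac12\E_x[V(X_\ell)^2;\ell<k]\ \le\ PV^2(x)+\frac12\E_xM_k^2 .
\end{align*}
By Fatou's lemma, $\E_x\Xi^2\le2PV^2(x)\le2(K^2+\Lambda)V(x)^2$.

Take $b=\infty$ on $\{T\le n\}$ and $b=0$ elsewhere. On the first set $W\ge\sqrt n\,\omega=\sqrt{VF}$. On the second, $\omega=F$ and $d\le KV$. Everywhere $r\le2\Lambda/T$ and $\sqrt n\,\omega\ge\kappa$, so $W\le2\sqrt n\,\omega/\kappa$. It follows that \eqref{eq:ABD} holds with
\[
A=12\Lambda L\sqrt n\,\pi\omega,\qquad B=4\Lambda(K^2+\Lambda)\sqrt n\,\pi\omega,\qquad D=2\Lambda K\pi\omega .
\]
Since $\pi\omega\le\pi F\le K$, the condition on $n$ implies $n\ge160LA/\beta$. Moreover $B+2K/\beta\le10\Lambda^2L^2\beta^{-1}\sqrt n\,\pi\omega$. Proposition \ref{prop:master} and $100\sqrt{120}+80<1200$ finish the proof.
\end{proof}

\section{Confidence Estimation}\label{sec:conf}

We raise the confidence level by the median trick \cite{JVV,NP}, as in \cite{LN}. Let $\hat I$ be the median of $m$ independent outputs of Algorithm \ref{alg}, where $m$ is odd. Its cost is the deterministic number $mn$.

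\begin{thm}[Confidence Estimation]\label{thm:conf}
Let $m\ge8\log(1/\alpha)$. The error bounds of Theorems \ref{thm:geo} and \ref{thm:sub} hold for $\hat I$ with probability at least $1-\alpha$. In particular, \eqref{eq:goal} holds in each of the following cases.
\begin{itemize}
\item[(a)] The drift is geometric, $(PV^p)^{1/p}\le H$ for some $p\in(1,2]$ and a finite function $H$ with $\pi H\le M$, we use $\omega=n^{1/p-1}H$, and
\[
n\ge\max\Big\{\big(c_1M|f_c|_V/\varepsilon\big)^{p/(p-1)},\ \big(320LM/\beta\big)^2\Big\}.
\]
\item[(b)] Assumption \ref{ass:diff} holds, $\pi(FT^a)\le M$ for some $a\in(0,1/2]$, we use the parameters of Theorem \ref{thm:sub}, and
\[
n\ge\max\Big\{\big(c_2M|f_c|_F/\varepsilon\big)^{1/a},\ \big(1920\Lambda KL^2/\beta\big)^2\Big\}.
\]
\end{itemize}
\end{thm}

\begin{remark}[Computing the budget]
Every quantity above can be bounded before the simulation. The norm of $f_c$ is bounded in \eqref{eq:basic}. If $PH\le\lambda'H+K'$ with $\lambda'<1$, one may take $M=K'/(1-\lambda')$ by \cite[Theorem 14.3.7]{MT}. If $PV^2\le\Lambda V^2$, one may take $p=2$, $H=\sqrt\Lambda\,V$ and $M=\sqrt\Lambda\,L$.
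\end{remark}

\begin{remark}[Polynomial drift]
Suppose that (A.2) holds for a function $V_0$ with $\varphi(v)\propto v^\gamma$, where $0<\gamma<1$. Let $|f|\le V_0^\eta$ with $0\le\eta<\gamma$. By concavity, $V=V_0^{\eta+1-\gamma}$ satisfies (A.2) with $F\propto V_0^\eta$ and $T\propto V_0^{1-\gamma}$. Also $\pi V_0^\gamma$ is bounded by \eqref{eq:basic}. If $V$ satisfies Assumption \ref{ass:diff}, case (b) applies with
\[
a=\min\Big\{\frac12,\ \frac{\gamma-\eta}{1-\gamma}\Big\}.
\]
The second entry is the exponent that the drift condition gives for $|P^nf(x)-I|$ in the aperiodic case \cite{JR02}. The cost is of order $\varepsilon^{-2}\log(1/\alpha)$ for all $\eta\le(3\gamma-1)/2$. The bounds for one run in \cite[Theorem 5.2]{LMN}, which do not use Assumption \ref{ass:diff}, cover $\eta\le3\gamma/2-1$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:conf}]
If the median violates an error bound, so do at least half of the $m$ outputs. By Hoeffding's inequality this has probability at most $e^{-m/8}\le\alpha$. In case (a), $\omega$ is admissible by Lemma \ref{lem:omega}(ii), and $\pi\omega\le Mn^{1/p-1}$. In case (b), $\omega\le F(T/n)^a$, so $\pi\omega\le Mn^{-a}$.
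\end{proof}

\section{Lower Bounds}\label{sec:lower}

An \emph{algorithm with budget $N$} chooses states $x_1,\dots,x_N$ one after another, receives one transition from each, and returns a number $\hat I$. Its choices may be randomized and may depend on everything observed so far. The states need not have been visited before. An algorithm is \emph{run-based} if it observes independent trajectories started from $\nu$, with lengths fixed in advance and adding up to at most $N$. It may return any function of these trajectories. This covers averages with any burn-in, medians of averages, and trimmed or truncated means.

Call a kernel $Q$ a \emph{neighbour} of $P$ if
\[
\tfrac12P_x\le Q_x\le\tfrac32P_x\quad\text{for all }x,\qquad Q\psi(V)\le P\psi(V)\quad\text{for all nondecreasing }\psi\ge0 .
\]
A neighbour satisfies Assumption \ref{ass:drift} with the same $C$, $\nu$, $V$, $\varphi$ and $K$, and with $\beta/2$ in place of $\beta$. It inherits every one-step upper bound for increasing functions of $V$. In particular, $\omega_n(Q_x)\le\omega_n(P_x)$ by \eqref{eq:dual}. It also inherits Assumption \ref{ass:diff}, with $2\Lambda$ in place of $\Lambda$. So one and the same algorithm from Section \ref{sec:error} has error of order $\pi\omega$ under $P$ and of order $\pi_Q\omega$ under $Q$, where $\pi_Q$ is the stationary law of $Q$.

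Fix $n$. We say that a pair $(Q,f)$ \emph{forces error $\rho$} on a class of algorithms if, for every integer $m\ge1$, each algorithm in the class with budget $mn$ satisfies
\begin{equation}\label{eq:force}
\max\Big\{\Prob_P\big(|\hat I-\pi f|\ge\rho\big),\ \Prob_Q\big(|\hat I-\pi_Qf|\ge\rho\big)\Big\}\ge\tfrac14e^{-m/4}.
\end{equation}
The algorithm may know $f$, $P$ and $Q$. It only does not know which of the two kernels is being simulated.

\begin{thm}\label{thm:lowgeo}
Assume geometric drift and let $\omega(x)=\omega_n(P_x)$. For each of the following statements there are a neighbour $Q$ and a function $f$ with $|f|_V\le1$ for which it holds.
\begin{itemize}
\item[(a)] On all algorithms, $(Q,f)$ forces error
\[
\frac1{8K}\Big(e_n+\pi_Q\omega-\frac{3L}{\sqrt n}\Big).
\]
\item[(b)] On run-based algorithms, $(Q,f)$ forces error
\[
\frac{\sqrt{\beta/L}}{16K}\Big((1-\lambda)\,\omega_n(\pi)-\frac{K^2}{\sqrt n}\Big).
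\]
\end{itemize}
\end{thm}

In the subgeometric case we need the drift and the fluctuations to have their assumed order of magnitude.

\begin{thm}\label{thm:lowsub}
Let Assumption \ref{ass:diff} hold, and suppose that for all $x$
\begin{equation}\label{eq:twosided}
|V-PV|(x)\le\Lambda F(x),\qquad\E_x|V(X_1)-PV(x)|\ge\Lambda^{-1}\sqrt{V(x)F(x)} .
\end{equation}
Let $\omega$ be given by \eqref{eq:omegasub}, and let $E$ be any set with $\pi(1/T;E)\le1/n$. For each of the following statements there are a neighbour $Q$ and a function $f$ with $|f|_F\le1$ for which it holds.
\begin{itemize}
\item[(a)] On all algorithms, $(Q,f)$ forces error $(\pi\omega+\pi_Q\omega)/(24\Lambda^2)$.
\item[(b)] On run-based algorithms, $(Q,f)$ forces error $\sqrt{\beta/L}\,\pi(F;E)/(24\Lambda^2)$.
\end{itemize}
\end{thm}

\begin{remark}[Optimality at every confidence level]
In both settings $\pi\omega$ decreases with $n$ and $\sqrt n\,\pi\omega$ increases. So a bounded change in the ratio of two values of $n$ changes $\pi\omega$ by a bounded factor. Compare \eqref{eq:force} with the failure probability $e^{-m/8}$ in Section \ref{sec:conf}. For a total budget $N$ and $\alpha\le1/6$, the optimal half-width is of the order \eqref{eq:en}, or \eqref{eq:sub}, evaluated at $n\asymp N/\log(1/\alpha)$. This holds once $n$ exceeds the thresholds of Section \ref{sec:error}, subject to the term $3L/\sqrt n$ discussed in Remark \ref{rem:nondeg}.
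\end{remark}

\begin{remark}[The root-$n$ criterion]
By Lemma \ref{lem:omega}(iii) and monotone convergence,
\[
\sqrt n\,e_n\uparrow\pi\sqrt{PV^2},\qquad\sqrt n\,\omega_n(\pi)\uparrow\sqrt{\pi V^2}.
\]
If $\pi\sqrt{PV^2}=\infty$, no algorithm has error $O(n^{-1/2})$ uniformly over $|f|\le V$ and over $P$ and its neighbours. Thus the hypothesis of Corollary \ref{cor:rootn} is necessary. For run-based algorithms the same failure occurs as soon as $\pi V^2=\infty$.
\end{remark}

The proofs use Le Cam's two-point method. For its use at individual distributions in mean estimation from independent data, see \cite{DLSV}. We choose $f$ so that the effect of the perturbation on the stationary mean can be computed exactly.

\begin{lemma}\label{lem:two}
Let $\xi_x(y)\in[0,1]$ be jointly measurable and, for each $x$, a nondecreasing function of $V(y)$. Define
\[
Q(x,dy)=\Big(1-\tfrac12\big(\xi_x(y)-P_x\xi_x\big)\Big)P(x,dy),\qquad f=2V-PV-QV,
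\]
and $\delta(x)=PV(x)-QV(x)=\frac12\Cov_{P_x}(\xi_x,V)\ge0$. Then $Q$ is a neighbour of $P$. Suppose that $|V-PV|_F$ and $|V-QV|_F$ are finite and that
\begin{equation}\label{eq:balance}
\pi(V-PV)=0,\qquad\pi_Q(V-QV)=0 .
\end{equation}
Then $(Q,f)$ forces error $(\pi\delta+\pi_Q\delta)/2$
\begin{itemize}
\item[(i)] on all algorithms, if $P_x\xi_x^2\le1/n$ for every $x$;
\item[(ii)] on run-based algorithms, if $\int P_x\xi_x^2\,\pi(dx)\le\beta/(Ln)$.
\end{itemize}
\end{lemma}

\begin{proof}
Two nondecreasing functions of $V$ have nonnegative covariance, so $Q$ is a neighbour. Since $f=2(V-PV)+\delta=2(V-QV)-\delta$, condition \eqref{eq:balance} gives
\[
\pi f-\pi_Qf=\pi\delta+\pi_Q\delta .
\]
The inequality $-\log(1-a)\le a+a^2$, valid for $|a|\le1/2$, shows that $\mathrm{KL}(P_x\|Q_x)\le\frac14P_x\xi_x^2$. By the chain rule, the divergence between the two laws of the algorithm's observations is $\E_P\sum_i\mathrm{KL}(P_{x_i}\|Q_{x_i})$. In case (i) this is at most $m/4$. In case (ii) each $x_i$ has a law of the form $\nu P^j\le(L/\beta)\pi$, so the same bound holds.

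The Bretagnolle--Huber inequality \cite[Section 2.4]{Tsy} states that $\Prob_P(\mathcal E)+\Prob_Q(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $\mathcal E$. Apply it to $\mathcal E=\{|\hat I-\pi f|\ge(\pi f-\pi_Qf)/2\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lowgeo}]
Both $\pi V$ and $\pi_QV$ are at most $L$, so \eqref{eq:balance} holds. The function in Lemma \ref{lem:two} satisfies $|f|\le2KV$, and we divide it by $2K$ at the end.

(a) Take $\xi_x=\min(1,V/b_n(P_x))$. Then $P_x\xi_x^2=1/n$ and
\begin{equation}\label{eq:delta}
2\delta(x)=\omega(x)-(P_x\xi_x)\,PV(x)\ge\omega(x)-PV(x)/\sqrt n .
\end{equation}
Now $\pi(PV)\le L$ and $\pi_Q(PV)\le2\pi_Q(QV)\le2L$. Apply Lemma \ref{lem:two}(i).

(b) Let $b=b_n(\pi)$ and $\xi=\min(1,V/b)$, and take $\xi_x=\sqrt{\beta/L}\,\xi$. The function $\Theta(w)=\int_0^w\min(1,t/b)\,dt$ is convex, with $\Theta(0)=0$, $\Theta(w)\le w^2/(2b)$ and $\Theta(V)\ge\xi V/2$. Convexity and the drift condition give
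\begin{align*}
\Cov_{P_x}(\xi,V)&=\E_x\big[\Theta'(V(X_1))\big(V(X_1)-PV(x)\big)\big]\\
&\ge P\Theta(V)(x)-\Theta(PV(x))\ \ge\ P\Theta(V)(x)-\lambda\Theta(V(x))-\frac{K^2}{2b}.
\end{align*}
Integrate against $\pi$ and use $b\ge\sqrt n$ to obtain
\[
\pi\delta\ge\tfrac14\sqrt{\beta/L}\,\big((1-\lambda)\omega_n(\pi)-K^2/\sqrt n\big).
\]
Apply Lemma \ref{lem:two}(ii).
\end{proof}

\begin{remark}\label{rem:nondeg}
Some correction to $e_n$ is needed in Theorem \ref{thm:lowgeo}(a), because a chain on one point has $e_n>0$. Suppose, however, that $\pi(v>0)>0$. Where $PV^2(x)<\infty$, the quantity $2\sqrt n\,\delta(x)$ in \eqref{eq:delta} tends to $v(x)/\sqrt{PV^2(x)}$. Elsewhere it tends to infinity. Fatou's lemma gives $\liminf\sqrt n\,\pi\delta>0$. For large $n$ the term $3L/\sqrt n$ can then be dropped, at the price of a factor depending on $P$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:lowsub}]
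Take $\xi_x(y)=a(x)\ind\{V(y)>PV(x)\}$, where
\[
a=\min(n^{-1/2},T^{-1/2})\ \text{ in case (a)},\qquad a=\sqrt{\beta/L}\,T^{-1/2}\ind_E\ \text{ in case (b)}.
\]
These satisfy conditions (i) and (ii) of Lemma \ref{lem:two}, respectively. We have $\delta(x)=\frac14a(x)\E_x|V(X_1)-PV(x)|$, so
\[
\frac{a\sqrt{VF}}{4\Lambda}\le\delta\le\frac{\sqrt\Lambda}4F .
\]
Hence $|V-QV|\le2\Lambda F$ and $|f|\le3\Lambda F$. The product $a\sqrt{VF}$ equals $\omega$ in case (a) and $\sqrt{\beta/L}\,F\ind_E$ in case (b). After division of $f$ by $3\Lambda$, the lemma gives both claims, provided that \eqref{eq:balance} holds.

That identity needs a proof, because $\pi V$ may be infinite. For $t>0$ let $\Theta_t(w)=tw/(t+w)$. For $w,w'\ge0$,
\[
0\le\Theta_t(w)+\Theta_t'(w)(w'-w)-\Theta_t(w')=\frac{t^2(w'-w)^2}{(t+w)^2(t+w')}\le\frac{(w'-w)^2}{t+w}.
\]
Since $\E_x(V(X_1)-V(x))^2\le2\Lambda^2V(x)F(x)$, it follows that
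\[
\big|P\Theta_t(V)-\Theta_t(V)-\Theta_t'(V)(PV-V)\big|\le\frac{2\Lambda^2VF}{t+V}.
\]
The function $\Theta_t$ is bounded, so $\pi(P\Theta_t(V)-\Theta_t(V))=0$. As $t\to\infty$ we have $\Theta_t'\uparrow1$. Dominated convergence and $\pi F<\infty$ give $\pi(V-PV)=0$. The same argument applies to $Q$, with $2\Lambda$ in place of $\Lambda$.
\end{proof}

To complete the picture, we check that the ordinary average attains the order in Theorem \ref{thm:lowgeo}(b).

\begin{prop}\label{prop:avg}
Under geometric drift,
\[
\E_\nu\Big|\frac1n\sum_{i=0}^{n-1}f(X_i)-I\Big|\le\frac{10L^2}{\beta^2}|f_c|_V\,\omega_n(\pi).
\]
\end{prop}

\begin{proof}
Normalize $g=f_c$ so that $|g|\le F$, and take $u$ from Lemma \ref{lem:poisson}. Let $\tau_0=\min\{i\ge0:X_i\in C\}$ and $h(x)=\E_x[\sum_{i=0}^{\tau_0}g(X_i)+u(X_{\tau_0})]$. Then $h-Ph=g$ and $|h|\le V+K/\beta\le2KV/\beta$. Hence
\[
\sum_{i=0}^{n-1}g(X_i)=\sum_{i=1}^n\big(h(X_i)-Ph(X_{i-1})\big)+h(X_0)-h(X_n).
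\]
In the sum on the right, split $h$ according to whether $V\le b=b_n(\pi)$. Bound the first resulting martingale in $L^2$ and the second in $L^1$. For the stationary chain, Lemma \ref{lem:omega} bounds the expected absolute value of the whole expression by
\[
\frac{2K}\beta\Big(\sqrt{n\,\pi(V^2;V\le b)}+2n\,\pi(V;V>b)+2\pi V\Big)\le\frac{10K}\beta\,n\,\omega_n(\pi).
\]
Finally use $\nu\le(L/\beta)\pi$ and $K|f_c|_F=L|f_c|_V$.
\end{proof}

By Markov's inequality and the median trick, the median of averages of \cite{LN} therefore has the optimal order among run-based algorithms. To do better one has to change how the simulation effort is allocated. For independent sampling, $e_n=\omega_n(\pi)$ and nothing can be gained.

\section{Two Examples}\label{sec:ex}

\subsection{Contracting Normals}

Let $P_x=N(\theta x,s^2)$ with $0\le\theta<1$ and $s^2=1-\theta^2$, so that $\pi=N(0,1)$. This is the example of \cite{LN}. We take $V(x)=\exp(cx^2/2)$ with $0<c<1$. For the prior $N(0,1/(1-c))$ and the likelihood $1/V$, the posterior is $\pi$. So $V$ is the integrand of the harmonic mean estimator of a marginal likelihood, a well-known case of infinite variance \cite{WS}.

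For $pcs^2<1$, a Gaussian integral gives
\begin{equation}\label{eq:gauss}
(PV^p(x))^{1/p}=(1-pcs^2)^{-1/(2p)}\exp\Big(\frac{c\theta^2x^2}{2(1-pcs^2)}\Big).
\end{equation}
With $p=1$ this shows that $PV/V\to0$ as $|x|\to\infty$. Geometric drift therefore holds with a large interval as $C$. The function \eqref{eq:gauss} is $\pi$-integrable exactly when $p<p_*:=(1-c\theta^2)/(cs^2)$. By Lemma \ref{lem:omega}(ii), $e_n=O(n^{1/p-1})$ for every $p\le2$ with $p<p_*$.

For the reverse bound, let $z_n$ be the upper $1/n$ quantile of $N(0,1)$, so that $z_n^2\sim2\log n$. The choice $\xi(y)=\ind\{y>\theta x+sz_n\}$ gives, for $x\ge0$,
\[
\omega_n(P_x)\ge n^{-1}\exp\big(c(\theta x+sz_n)^2/2\big).
\]
Integrate over the unit interval starting at $x=c\theta sz_n/(1-c\theta^2)$. This yields $e_n\ge n^{1/p_*-1+o(1)}$. Also $e_n\ge n^{-1/2}$. Since $\omega_n(\pi)$ is the value of $e_n$ at $\theta=0$, we obtain
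\[
e_n=n^{-\min\{\frac12,\,\frac{1-c}{1-c\theta^2}\}+o(1)},\qquad\omega_n(\pi)=n^{-\min\{\frac12,\,1-c\}+o(1)} .
\]
The root-$n$ range grows from $c<1/2$ to $c<1/(2-\theta^2)$. Stronger autocorrelation improves the optimal exponent. For $c=0.9$ and $\theta=0.95$, the cost of precision $\varepsilon$ falls from $\varepsilon^{-10+o(1)}$ to $O(\varepsilon^{-2})$.

For $p<p_*$, the function \eqref{eq:gauss} is a nondecreasing function of $V$ and satisfies its own geometric drift inequality. The guarantee of Theorem \ref{thm:conf}(a) therefore holds uniformly over all neighbours of $P$, including those that defeat the run-based algorithms.

\subsection{Random Walk Metropolis with a Heavy-Tailed Target}

Let $\pi$ have density proportional to $(1+|x|^2)^{-(q+d)/2}$ on $\mathbb R^d$, a rescaled Student density with $q$ degrees of freedom. Let the proposal increments be $\zeta\sim N(0,\sigma^2\mathrm{Id})$. We consider functions with $|f(x)|\le(1+|x|)^k$, where $0\le k<q$, and take $V(x)=(1+|x|^2)^{(k+2)/2}$. The following drift computation is of a standard kind; see \cite{JR07}.

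Write $R=|x|$ and $\zeta_1=\zeta\cdot x/R$. For $R\ge1$ and $|\zeta|\le R/2$,
\[
V(x+\zeta)-V(x)=(k+2)\Big(R^{k+1}\zeta_1+\tfrac12R^k\big(|\zeta|^2+k\zeta_1^2\big)\Big)+O\big(R^{k-1}(1+|\zeta|^3)\big),
\]
and the acceptance probability is $1-(q+d)(\zeta_1)_+/R+O((1+|\zeta|^2)/R^2)$. The contribution of $|\zeta|>R/2$ is smaller than any power of $1/R$. Consequently
\[
PV(x)-V(x)=-\tfrac12(k+2)(q-k)\sigma^2R^k+O(R^{k-1}),
\]
and $R^{-k-1}(V(X_1)-V(x))-(k+2)\zeta_1\to0$ in $L^2$ as $R\to\infty$.

Take $\varphi(v)=\kappa v^{k/(k+2)}$ with $\kappa$ small, and let $C$ be a large ball. Then (A.1) holds with $\nu$ uniform on $C$. On $C$ this minorization bounds the mean absolute deviation of $V(X_1)$ from below. Assumptions \ref{ass:drift} and \ref{ass:diff} and condition \eqref{eq:twosided} therefore hold, with $T=(1+|x|^2)/\kappa$.

By Theorems \ref{thm:sub} and \ref{thm:lowsub}(a), the optimal error is of order
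\[
\int_1^\infty R^{k-q-1}\min\big(1,R/\sqrt n\big)\,dR\ \asymp\
\begin{cases}
n^{-1/2},&q>k+1,\\
n^{-1/2}\log n,&q=k+1,\\
n^{-(q-k)/2},&q<k+1.
\end{cases}
\]
In Theorem \ref{thm:lowsub}(b), take $E=\{|x|>R_n\}$ with $R_n$ a large multiple of $n^{1/(q+2)}$. This shows that run-based algorithms cannot improve on $n^{-(q-k)/(q+2)}$. They cannot reach the rate $n^{-1/2}$ when $q<2k+2$, whereas splitting reaches it as soon as $q>k+1$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}\hline
chain and function class&run-based&i.i.d.\ average&Algorithm \ref{alg}\\ \hline
normals, $c=0.9$, $\theta=0.9$&$n^{-0.1}$&$n^{-0.1}$&$n^{-0.369\ldots}$\\
normals, $c=0.9$, $\theta=0.95$&$n^{-0.1}$&$n^{-0.1}$&$n^{-1/2}$\\ \hline
Metropolis, Cauchy, bounded $f$&$n^{-1/3}$&$n^{-1/2}$&$n^{-1/2}\log n$\\
Metropolis, $t_3$, linear growth&$n^{-2/5}$&$n^{-1/2}$&$n^{-1/2}$\\
Metropolis, $t_3$, quadratic growth&$n^{-1/5}$&$n^{-1/3}$&$n^{-1/2}\log n$\\ \hline
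\end{tabular}
\caption{Orders of the error after $n$ steps. The run-based column gives lower bounds for all such estimators. The next column refers to averages of exact draws from $\pi$. The last column is optimal among all algorithms that simulate the kernel. Factors $n^{o(1)}$ are omitted in the first two rows.}
\end{table}

\section{Concluding Remarks}

A drift function is usually treated as a device for proofs. It can also be used to decide where to simulate. Used in this way, it gives rigorous confidence bounds of optimal order for the whole class of functions whose integrability it guarantees. Under geometric drift this holds for every chain. Under subgeometric drift we have proved it for diffusive chains. Chains with polynomial drift and long jumps are covered by Proposition \ref{prop:master}, but we have not determined their optimal error.

The optimality concerns the dependence on the budget, the confidence level and the tails of the kernel. The constants $c_1$ and $c_2$ are explicit but conservative, and we do not claim that their dependence on $\lambda$, $K$ and $\beta$ is sharp. The lower bounds apply to methods that learn the stationary law by simulating transitions. They do not restrict methods that also evaluate the density of $\pi$ or control the random numbers inside a transition.

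\end{document}
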